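# SHARED SUBSPACES IMPROVE THE WORST CASE OF MODALITY-WISE RANK ALLOCATION BY A SHARP ASYMPTOTIC FACTOR: FOUR FOR SQUARE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multimodal federated learning, Fed-MIAC compresses $M$ updates of size $p\times q$, $p\le q$, by dividing a rank budget $\Lambda$ optimally among their singular value decompositions. In the worst case it retains a fraction $\Lambda/(Mp)$ of the importance-weighted energy. We determine how much this improves when the updates are cut into tiles that share one left and one right subspace. The resulting compressor has no larger weighted distortion than Fed-MIAC on any input. For fixed $M$, $\Lambda$ and number of tiles, as $p,q\to\infty$ with $p/q\to\gamma>0$, it has asymptotically the same payload. In this limit it multiplies the worst-case retained fraction by at most $(1+\sqrt\gamma)^2$, and the factor tends to this value as the number of tiles grows. For square updates the value is four. With full participation and equal importance weights, the worst-case convergence gap shrinks by the same sharp factor. The main ingredient is an Alon–Boppana-type theorem showing that Gaussian tuples of matrices are asymptotically the hardest to approximate with shared subspaces. No correlation between modalities is assumed.

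## 1 INTRODUCTION

Clients in multimodal federated learning (MFL) train one encoder per modality and upload all the updates over one limited link. Fed-MIAC (Anonymous, 2027) compresses each update by a truncated singular value decomposition (SVD). Its authors show that keeping the $\Lambda$ largest importance-weighted singular components is the optimal division of a rank budget. They also prove a convergence bound with a compression term that need not vanish.

Their optimality statement assumes that each transmitted singular vector serves one modality. Singular vectors make up almost all of the payload, while the coefficients that multiply them are cheap. A client could therefore reuse the same vectors across modalities, and across parts of one update.

Such reuse helps when the updates are related. It is less clear that it can help in the worst case, where they need have nothing in common. For a single pair of vectors it cannot: there are arbitrarily many matrices for which the best common pair is no better than the best pair for one matrix (Li et al., 2018).

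We show that this obstruction disappears at larger ranks, and we identify the limit of the improvement. Our contributions are the following.

- We describe Fed-JSC, a joint-subspace compressor for updates of a common shape. Its weighted distortion never exceeds that of Fed-MIAC, and its extra payload does not grow with the matrix size, apart from the length of a few indices.
- We determine the worst-case energy fraction that shared $r$-dimensional subspaces retain from $K$ matrices. It is $(1+o(1))(1+\sqrt\gamma)^2r/(Kp)$ when the matrix size tends to infinity first, and then $K$ and $r$ do. Tiling gives the same gain for every fixed $M$ and $\Lambda$.
- We give an explicit bound at finite size. For two $768\times768$ updates and $\Lambda=4$, it improves the worst-case guarantee by 30% at equal payload, and by 62% with 6.3% more payload.
- For full participation and equal importance weights, we show that the worst-case convergence gap improves by the same asymptotic factor, and by no more.

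## 2 RELATED WORKS

**Low-rank compression in federated learning:** SVDFed (Wang et al., 2023) reuses bases across clients and rounds, relying on correlated gradients. The worst-case retained energy fraction is the standard contraction parameter of a biased compressor (Ajalloeian & Stich, 2020; Beznosikov et al., 2023). Flat spectra make it smallest for truncated SVD, a fact used for federated LoRA by Peng et al. (2026). Beznosikov et al. (2023) and Liu (2026) give examples in which greedy local compression fails to converge. Our descent argument and our stalling example for Fed-MIAC follow this literature. The new parts are the value of the contraction parameter for shared subspaces and the matching example.

**Joint approximation of matrices:** Approximating several matrices with common left and right subspaces is the Tucker-2 model (Tucker, 1966; Ye, 2005). At rank one, its worst-case quality is the best rank-one approximation ratio of Qi (2011). Li et al. (2018) characterize when the trivial lower bound on that ratio is attained. Random tensors show that the trivial bound has the right order (Kozhasov & Tonelli-Cueto, 2022). To our knowledge, the sharp constant at larger rank was not known.

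**Alon–Boppana bounds:** Random regular graphs are asymptotically extremal for the second eigenvalue, by the Alon–Boppana bound (Nilli, 1991). There are versions for irregular graphs (Hoory, 2005) and quantum expanders (Hastings, 2007). Our problem differs because the matrices are arbitrary and the test vectors must form orthonormal frames. We borrow Hoory's weighting by degree, and the variational expression for the spectral edge due to Lehner (1999). The upper bound uses Bandeira et al. (2023). The finite-size bound uses a complex fourth-moment computation of the kind in Haagerup & Musat (2007).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

We first recall the training procedure and the allocation rule. We then define the two quantities to be compared.

### 3.1 PRELIMINARIES

**Federated learning:** The objective is $F=\sum_i\pi_iF_i$, with nonnegative client weights $\pi_i$ summing to one. In round $j$, every client takes $T$ SGD steps of size $\eta$ from $w^j$ and compresses its update $\Delta_i$ to $\widehat\Delta_i$. The server sets $w^{j+1}=w^j+\sum_i\pi_i\widehat\Delta_i$. There are $R$ rounds.

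**Modality-wise rank allocation:** An update consists of $W_1,\dots,W_M\in\mathbb R^{p\times q}$, where $\Lambda\le p\le q$. Given importance weights $\alpha_m>0$, its distortion is $\sum_m\alpha_m\|W_m-\widehat W_m\|_F^2$. Fed-MIAC keeps the $\Lambda$ singular components with the largest values of $\alpha_m\sigma_k(W_m)^2$.

**Shared subspaces:** For a tuple $A=(A_1,\dots,A_K)$ of real $p\times q$ matrices, write $\|A\|^2=\sum_m\|A_m\|_F^2$. For $r\le p$, define
$$E_r(A)=\max_{U^\top U=V^\top V=I_r}\ \sum_{m=1}^K\|U^\top A_mV\|_F^2,\qquad \delta(K,r,p,q)=\min_{A\ne0}\frac{E_r(A)}{\|A\|^2}.\tag{1}$$
We call the sum in Eq. (1) the energy captured by the column spaces of $U$ and $V$.

### 3.2 PROBLEM FORMULATION

**Worst-case retention:** The retention of a compressor is the largest $\delta$ such that its distortion is at most $(1-\delta)\sum_m\alpha_m\|W_m\|_F^2$ on every input. Fed-MIAC keeps the largest $\Lambda$ of $Mp$ nonnegative numbers, which may all be equal. For every choice of weights, its retention is therefore
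$$\delta_{\rm MIAC}=\frac{\Lambda}{Mp}.$$

**Worst-case convergence gap:** Take equal importance weights, exact gradients and $\eta=1/\sqrt R$. The gap of a compressor is
$$\Gamma=\sup\ \limsup_{R\to\infty}\frac1R\sum_{j<R}\|\nabla F(w^j)\|^2.$$
The supremum is over all instances satisfying the assumptions of Appendix D.1 with a given heterogeneity bound $\sigma_g>0$.

## 4 PROPOSED METHOD: FED-JSC

**Algorithm overview:** Fed-JSC changes only the compression step of Fed-MIAC. It has an integer parameter $b$ that divides $p$ and $q$ and satisfies $b^2\Lambda\le p$. Put $K=Mb^2$ and $r=b\Lambda$.

**(Step 1) Weight and tile:** Cut each $\sqrt{\alpha_m}\,W_m$ into $b^2$ tiles of size $(p/b)\times(q/b)$. Call all the tiles $A_1,\dots,A_K$.

**(Step 2) Choose the shared subspaces:** Find $U,V$ attaining $E_r(A)$.

**(Step 3) Upload:** Send the two subspaces and one $r\times r$ core per tile.

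**(Step 4) Reconstruct:** The server obtains $UU^\top YVV^\top$ for each tile $Y$ of the unweighted updates.

**Proposition 4.1 (Domination and payload).** *On every input, the distortion of Fed-JSC is at most that of Fed-MIAC. Its retention is $\delta_b=\delta(Mb^2,b\Lambda,p/b,q/b)$. Its message consists of $2b\Lambda$ row indices and*
$$\Lambda(p+q)+(Mb^2-2)\,b^2\Lambda^2$$
*real numbers.*

**Remark 1. (Payload)** Fed-MIAC sends $\Lambda(p+q+1)$ real numbers. For $M=2$ and $b=1$, the payloads coincide with 32-bit numbers and 16-bit indices. The proof of the proposition is in Appendix A.

## 5 THEORETICAL ANALYSIS

### 5.1 WORST-CASE RETENTION

**Theorem 5.1.** *Let $K\ge1$ and $1\le r\le p\le q$. Put $n=p+q$, $\kappa=n/p$ and $h=\min\{K^{1/14},p^{1/14},r^{1/3}\}$. Then*
$$1-\frac{25\sqrt\kappa}{h}-\frac{8r}{p}\ \le\ \frac{\delta(K,r,p,q)}{\big(1+\sqrt{p/q}\big)^2\,\dfrac{r}{Kp}}\ \le\ (1+\rho)^2,$$
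*where, for an absolute constant $C$,*
$$\rho=C\sqrt{r/p}\,\Big(n^{1/4}\log^{3/4}n+r\sqrt{K\log(Kn)}\Big).$$

The two bounds are proved in Appendices B and C. For the tiles of Fed-JSC we have $K\ge b^2$ and $r\ge b$, which gives the following.

**Corollary 5.2 (Sharp gain).** *Fix $M,\Lambda,b\ge1$. Let $p\le q$ tend to infinity through multiples of $b$, with $p/q\to\gamma\in(0,1]$. Then*
$$(1+\sqrt\gamma)^2\Big(1-\frac{25\sqrt{1+1/\gamma}}{b^{1/7}}\Big)\le\liminf\frac{\delta_b}{\delta_{\rm MIAC}}\le\limsup\frac{\delta_b}{\delta_{\rm MIAC}}\le(1+\sqrt\gamma)^2.\tag{2}$$

**Remark 2. (Source of the gain)** The top squared singular value of a large Gaussian matrix is $(1+\sqrt\gamma)^2$ times the average one. An adversary removes this advantage from truncated SVD by flattening the spectra. Hurwitz–Radon matrices even flatten every real linear combination of the $A_m$, so that $\delta(K,1,p,p)=1/(Kp)$ for suitable $p$ (Li et al., 2018). We instead combine the $A_m$ with random *matrix* coefficients. Unless rank one already suffices, the spectrum of this combination reaches nearly to the Gaussian edge. A random vector from that edge is then close to a pair of scaled orthonormal frames. When $M$ is small, the tiles supply the many matrices that this argument needs.

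**Remark 3. (Scope of the limit)** The upper bound covers every scheme whose reconstructed tiles share $b\Lambda$-dimensional left and right subspaces. For $b=1$, this includes any linear mixing of the modalities followed by truncated SVDs of total rank $\Lambda$. It does not cover arbitrary encodings. Entrywise sparsification can also beat $\delta_{\rm MIAC}$ with the same number of transmitted values, but it loses to Fed-MIAC on dense low-rank updates.

The constants in Theorem 5.1 are too large for practical sizes. The next bound has a smaller limiting gain, two for square matrices, and is useful at those sizes.

**Theorem 5.3.** *Let $r$ be even, $2\le r\le p\le q$, and $\nu=1/p+1/q$. Then*
$$\delta(K,r,p,q)\ge\frac{r\nu}{K+1+2K(r+2)\nu}.$$

**Remark 4. (Computation)** Exact maximization in Eq. (1) is NP-hard in general (Hillar & Lim, 2013). For fixed $K$ and $r$, a randomized procedure using a bounded number of spectral decompositions attains the lower bound of Theorem 5.1, with 28 in place of 25. See Appendix B.4.

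### 5.2 CONVERGENCE ANALYSIS

**Theorem 5.4.** *Assume full participation, the assumptions of Appendix D.1, and $\eta=1/\sqrt R$.*

*(i) Suppose $\max_m\alpha_m\le\chi\min_m\alpha_m$ for every client and round. Then Fed-MIAC and Fed-JSC, each with its own retention $\delta$, satisfy*
$$\frac1R\sum_{j<R}\mathbb E\|\nabla F(w^j)\|^2\le\Big(\frac\chi\delta-1\Big)\Big(\sigma_g^2+\frac{\sigma_l^2}T\Big)+O(R^{-1/2}).$$

*(ii) With equal weights and exact gradients, $\Gamma_{\rm MIAC}=(Mp/\Lambda-1)\,\sigma_g^2$. If $\Gamma_b$ is the gap of Fed-JSC, then Eq. (2) holds with $\Gamma_{\rm MIAC}/\Gamma_b$ in place of $\delta_b/\delta_{\rm MIAC}$.*

**Remark 5. (The gap remains)** Two clients suffice for both lower bounds in part (ii). On large square updates, fine tiling reduces the gap to about a quarter, and no fixed tiling reduces it further. The proof is in Appendix D.

## 6 EVALUATION OF THE BOUNDS

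Table 1 evaluates Proposition 4.1 and Theorem 5.3 for two modalities and $\Lambda=4$, the tightest budget in the Fed-MIAC experiments. The entries are proved worst-case guarantees. We have not run training experiments.

**Table 1:** Payload in 32-bit words, with 16-bit indices, and worst-case retention.

| Update size | Method | Payload | Retention | Gain |
|---|---|---|---|---|
| $128\times128$ | Fed-MIAC | 1028 | $1/64$ | 1 |
| | Fed-JSC, $b=1$ | 1028 | $\ge1/54$ | $\ge1.18$ |
| $768\times768$ | Fed-MIAC | 6148 | $1/384$ | 1 |
| | Fed-JSC, $b=1$ | 6148 | $\ge1/294$ | $\ge1.30$ |
| | Fed-JSC, $b=2$ | 6536 | $\ge1/236$ | $\ge1.62$ |

## 7 CONCLUSION

Sharing subspaces improves the worst case of optimal modality-wise rank allocation without increasing the distortion on any input. For a fixed budget and large updates of aspect ratio $\gamma$, the best factor obtainable by tiling is $(1+\sqrt\gamma)^2$. This holds for retained energy and, with equal weights, for the convergence gap. The exact factor for a small fixed number of tiles remains open.

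## A PROOF OF PROPOSITION 4.1

The map $Y\mapsto UU^\top YVV^\top$ is an orthogonal projection. The distortion of Fed-JSC is therefore $\|A\|^2-E_r(A)$. Every tuple of tiles arises from some input, which gives the retention.

Cut each of the $\Lambda$ left singular vectors kept by Fed-MIAC into $b$ segments, and do the same on the right. The segments span two subspaces of dimension at most $r$. These contain the column and row spaces of every tile of the Fed-MIAC reconstruction. Projecting onto them does at least as well as that reconstruction, and hence so does the optimal pair.

Finally, $U$ has $r$ independent rows. After a change of basis, absorbed into the cores, these rows form $I_r$. It suffices to send their indices and the other $r(p/b-r)$ entries. The same holds for $V$. Adding the $Kr^2$ core entries gives the stated count. ∎

## B LOWER BOUNDS ON RETENTION

Throughout, $\omega=(p^{-1/2}+q^{-1/2})^2=(1+\sqrt{p/q})^2/p\le4/p$.

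### B.1 FROM SMALL RANK TO THE FULL BUDGET

**Lemma B.1.** *Let $k\le r\le p$ and $\theta>0$. Suppose every $K$-tuple $B$ of $p\times q$ matrices has an $s\in\{1,\dots,k\}$ with $E_s(B)\ge s\theta\|B\|^2$. Then*
$$\delta(K,r,p,q)\ge\frac{\ell\theta}{1+2K\ell\theta},\qquad \ell=r-k+1.$$
*If one can always take $s=k$, and $k$ divides $r$, this holds with $\ell=r$.*

*Proof.* Write $E=E_r(A)$. Let $P,Q$ be orthogonal projections of rank at most $r$. The row space of $PA_m$ has dimension at most $r$, so $\|PA_m\|_F^2\le E$. Likewise $\|A_mQ\|_F^2\le E$. The tuple $B_m=(I-P)A_m(I-Q)$ therefore satisfies
$$\|B\|^2\ge\|A\|^2-2KE.$$

Start with $P=0$, $Q=0$ and a counter at zero. While the counter is at most $r-k$, apply the hypothesis to $B$, obtaining $s$ and frames $U,V$. Let $P'$ and $Q'$ project onto the column spaces of $(I-P)U$ and $(I-Q)V$. Then
$$\|P'A_mQ'\|_F\ge\|U^\top B_mV\|_F,\qquad PP'=0,\qquad QQ'=0.$$
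Replace $(P,Q)$ by $(P+P',Q+Q')$ and add $s$ to the counter. The ranks grow by at most $s$, and $\sum_m\|PA_mQ\|_F^2$ grows by at least $s\theta\|B\|^2$.

The counter ends between $\ell$ and $r$. Hence $E\ge\ell\theta(\|A\|^2-2KE)$, which is the claim. ∎

### B.2 REACHING THE GAUSSIAN EDGE

**Lemma B.2.** *Let $k\ge1$ be an integer with $\min\{K,p\}\ge2k^7$, and put $\varepsilon=\sqrt{8\kappa/k}$. Every tuple satisfies*
$$\max\{E_1(A),\,E_k(A)/k\}\ge(1-8\varepsilon)\,\omega\|A\|^2/K.$$

*Proof.* We may assume $\varepsilon<1/8$, which forces $k>1024$. Scale $A\neq0$ so that $S:=\|A\|^2=1/\omega\ge p/4$. If $E_1(A)>1/K$, we are done. Otherwise Cauchy–Schwarz gives
$$\Big\|\sum_mc_mA_m\Big\|_{\rm op}\le\frac{\|c\|}{\sqrt K}\qquad\text{for all }c\in\mathbb R^K.\tag{3}$$

**A trace inequality.** On $n\times n$ matrices, define
$$\hat A_m=\begin{pmatrix}0&A_m\\A_m^\top&0\end{pmatrix},\qquad\Psi(G)=\sum_m\hat A_mG\hat A_m,\qquad H=\Psi(I).$$
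The map $\Psi$ preserves the semidefinite order and is self-adjoint for the trace inner product. By Eq. (3), $0\preceq\Psi(H)\preceq H\preceq I$.

The matrix $H$ is block diagonal, with blocks of sizes $p$ and $q$, each of trace $S$. Thus $\operatorname{tr}H=2S$, and by convexity
$$\operatorname{tr}H^{3/2}\ge S^{3/2}(p^{-1/2}+q^{-1/2})=S.$$
For every $G\succ0$, it follows that
$$\begin{aligned}\operatorname{tr}(HG^{-1})+\operatorname{tr}(\Psi(H)G)&=\sum_m\Big(\|G^{-1/2}\hat A_m\|_F^2+\|G^{1/2}\hat A_mH^{1/2}\|_F^2\Big)\\&\ge2\sum_m\operatorname{tr}(\hat A_m^2H^{1/2})=2\operatorname{tr}H^{3/2}\ge2S.\end{aligned}\tag{4}$$

**A random block matrix.** For $1\le i<j\le k$, draw $c_{ij}=c_{ji}$ independently and uniformly from the sphere of radius $\sqrt K$ in $\mathbb R^K$. These vectors have mean zero and identity covariance. Put $c_{ii}=0$. Let $X$ be the symmetric matrix with $k\times k$ blocks
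$$X_{ij}=\frac1{\sqrt k}\sum_mc_{ij,m}\hat A_m.$$
By Eq. (3), $\|X_{ij}\|_{\rm op}\le k^{-1/2}$. Let $J$ count the eigenvalues of $X$ above $t=1-2\varepsilon$. We first prove
$$\mathbb EJ\ge\varepsilon^2p/12.\tag{5}$$

**Counting eigenvalues near the edge.** Split off the last block row, writing $X=\begin{pmatrix}X'&y^\top\\y&0\end{pmatrix}$. Then $y$ is independent of $X'$, and $yy^\top\preceq I$. With $z=1-\varepsilon$, put
$$D=zI-X+(X-tI)_+,\qquad D'=zI-X'+(X'-tI)_+,\qquad\widetilde D=\begin{pmatrix}D'&-y^\top\\-y&zI\end{pmatrix}.$$
Both $D$ and $D'$ are at least $\varepsilon I$. Let $\mathcal R=D^{-1}$, $\mathcal R'=D'^{-1}$ and $\Sigma=zI-y\mathcal R'y^\top$. By interlacing, $X'$ has at most $J$ eigenvalues above $t$. Hence $\operatorname{rank}(D-\widetilde D)\le2J$. We need two consequences.

*(a) The matrix $(\mathcal R_{kk})^{-1}-\Sigma$ has rank at most $2J$ and is at most $(1+1/\varepsilon)I$.*

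For $x\in\mathbb R^n$, the vector $a=(\mathcal R'y^\top x,x)$ satisfies $\widetilde Da=(0,\Sigma x)$. The equation $Da=\widetilde Da$ imposes at most $2J$ linear conditions on $x$, and it implies $x=\mathcal R_{kk}\Sigma x$. This proves the rank bound.

Since $t\ge1/4$, we have $(\lambda-t)_+\le\lambda^2$ for all real $\lambda$. The Schur complement formula then gives
$$(\mathcal R_{kk})^{-1}\preceq D_{kk}\preceq zI+(X^2)_{kk}=zI+yy^\top\preceq(z+1)I.$$
Also $\Sigma\succeq(z-1/\varepsilon)I$, which proves (a).

*(b) The matrix $\mathcal R-(\mathcal R'\oplus0)$ has rank at most $2n+2J$ and is at most $I/\varepsilon$.*

For $x\in\mathbb R^{(k-1)n}$, let $a=(\mathcal R'x,0)$. The equations $y\mathcal R'x=0$ and $Da=\widetilde Da$ impose at most $n+2J$ conditions. They imply $\mathcal R(x,0)=(\mathcal R'x,0)$, which proves the rank bound. The order bound follows from $\mathcal R\preceq I/\varepsilon$ and $\mathcal R'\succeq0$.

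Suppose a symmetric matrix $Y$ has rank at most $s$ and $Y\preceq\lambda I$, with $\lambda\ge0$. Then $\operatorname{tr}(GY)\le s\lambda$ whenever $0\preceq G\preceq I$. Moreover,
$$\mathbb E[y\mathcal R'y^\top\mid X']=\frac1k\sum_{i<k}\Psi(\mathcal R'_{ii}).$$
Set $\tau=\frac1k\,\mathbb E\sum_{i<k}\operatorname{tr}(\Psi(H)\mathcal R'_{ii})$. By (a),
$$\mathbb E\operatorname{tr}\big(H(\mathcal R_{kk})^{-1}\big)\le2Sz-\tau+(2+2/\varepsilon)\,\mathbb EJ.$$
The diagonal blocks of $\mathcal R$ have a common law, so by (b),
$$\mathbb E\operatorname{tr}(\Psi(H)\mathcal R_{kk})=\frac1k\,\mathbb E\operatorname{tr}\big((I_k\otimes\Psi(H))\mathcal R\big)\le\tau+\frac{2n+2\,\mathbb EJ}{\varepsilon k}.$$
Add the two bounds and apply Eq. (4) with $G=\mathcal R_{kk}$. This gives
$$2\varepsilon S\le\frac{2n}{\varepsilon k}+\frac3\varepsilon\,\mathbb EJ.$$
Since $2\varepsilon S\ge\varepsilon p/2$ and $2n/(\varepsilon k)=\varepsilon p/4$, Eq. (5) follows.

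**Sampling from the edge.** Let $\varphi$ equal zero below $1-3\varepsilon$, equal one above $1-2\varepsilon$, and be linear in between. Put $\Theta=\varphi(X)$ and $\mu=\mathbb E\operatorname{tr}\Theta$. By Eq. (5), $\mu\ge\varepsilon^2p/12$. Given $X$, draw $\zeta\sim\mathcal N(0,\Theta)$. Then
$$\mathbb E\,\zeta^\top X\zeta=\mathbb E\operatorname{tr}(X\Theta)\ge(1-3\varepsilon)\mu.\tag{6}$$
Write the $i$-th block of $\zeta$ as $(u_i,v_i)\in\mathbb R^p\times\mathbb R^q$. Let $u$ and $v$ be the matrices with columns $u_i$ and $v_i$.

**The sampled columns are nearly orthogonal.** The law of $X$ is invariant under conjugation by signed permutations of its blocks. Hence
$$\mathbb E\,u^\top u=\mu_1I_k,\qquad\mathbb E\,v^\top v=\mu_2I_k,\qquad\mu_1+\mu_2=\mu/k.$$
Each entry of these Gram matrices is $\zeta^\top Q\zeta$ for a fixed symmetric $Q$ with $\|Q\|_F^2\le n$. Given $X$, its variance is $2\|\Theta^{1/2}Q\Theta^{1/2}\|_F^2\le2n$, and its mean is $\operatorname{tr}(Q\Theta)$.

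The map $X\mapsto\varphi(X)$ is $1/\varepsilon$-Lipschitz in the Frobenius norm. By Eq. (3), the map $(c_{ij})_{i<j}\mapsto X$ has squared Lipschitz constant at most $4p/(kK)$. So $\operatorname{tr}(Q\Theta)$, as a function of the $c_{ij}$, has squared Lipschitz constant at most
$$\frac{4np}{\varepsilon^2kK}=\frac{p^2}{2K}.$$
A product of spheres of radius $\sqrt K$ in $\mathbb R^K$ satisfies the Poincaré inequality $\operatorname{Var}f\le\frac K{K-1}\mathbb E\|\nabla f\|^2$ (Bakry et al., 2014). Each Gram entry therefore has total variance at most $2n+p^2/K$.

Consequently both $\mathbb E\|u^\top u-\mu_1I\|_F^2$ and $\mathbb E\|v^\top v-\mu_2I\|_F^2$ are at most $\beta^2:=k^2(2n+p^2/K)$. Using $\min\{K,p\}\ge2k^7$ and $\kappa\ge2$,
$$4k^2\beta^2\le\frac{(4\kappa+2)p^2}{k^3}\le\frac{512\kappa^3p^2}{144k^3}=\frac{\varepsilon^6p^2}{144}\le\varepsilon^2\mu^2.$$
For $\Omega=\|u\|_{\rm op}^2+\|v\|_{\rm op}^2$, the triangle inequality gives
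$$(\mathbb E\,\Omega^2)^{1/2}\le\mu/k+2\beta\le(1+\varepsilon)\mu/k.\tag{7}$$

**Combining the estimates.** Let $Z\le E_k(A)$ be the energy captured by the column spaces of $u$ and $v$. Then
$$\sum_m\|u^\top A_mv\|_F^2\le\|u\|_{\rm op}^2\|v\|_{\rm op}^2\,Z\le\Omega^2Z/4.$$
Since $\sum_{i,j}\|c_{ij}\|^2\le Kk^2$, Cauchy–Schwarz yields
$$\zeta^\top X\zeta=\frac2{\sqrt k}\sum_{i,j,m}c_{ij,m}\,u_i^\top A_mv_j\le\sqrt{KkZ}\;\Omega.$$
Take expectations, apply Cauchy–Schwarz again, and use Eqs. (6) and (7). We obtain
$$\mathbb EZ\ge\frac kK\Big(\frac{1-3\varepsilon}{1+\varepsilon}\Big)^2\ge(1-8\varepsilon)\frac kK.\tag{8}$$
This proves the lemma. ∎

### B.3 PROOF OF THE LOWER BOUND IN THEOREM 5.1

We may assume $h>25\sqrt\kappa$. Choose
$$k=\Big\lfloor\min\big\{(K/2)^{1/7},\,(p/2)^{1/7},\,r^{2/3}\big\}\Big\rfloor.$$
Then $k\ge2^{-1/7}h^2-1\ge0.9h^2$, so $8\varepsilon\le24\sqrt\kappa/h<1$. Lemma B.2 supplies the hypothesis of Lemma B.1 with $\theta=(1-8\varepsilon)\omega/K$. Here $\ell/r\ge1-1/h$ and $2K\ell\theta\le8r/p$. Therefore
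$$\delta(K,r,p,q)\ge\frac{r\omega}K\cdot\frac{(1-1/h)(1-24\sqrt\kappa/h)}{1+8r/p}\ge\frac{r\omega}K\Big(1-\frac{25\sqrt\kappa}h-\frac{8r}p\Big).\qquad∎$$

### B.4 FINDING THE SUBSPACES

At each step of Lemma B.1, normalize the current tuple as in Lemma B.2 and form two kinds of candidates.

1. Take the top singular pair of $\sum_mc_mA_m$ for every $c$ in an $\varepsilon$-net of the unit sphere of $\mathbb R^K$. One of these pairs captures at least $(1-\varepsilon)^2E_1$.
2. Take independent samples of $(u,v)$. If $E_1\le1/K$, then $Z\le k^2E_1\le k^2/K$. By Eq. (8), each sample has $Z\ge(1-9\varepsilon)k/K$ with probability at least $\varepsilon/k$.

Keep the candidate with the most energy per unit of budget, counting $1$ for the first kind and $k$ for the second. With $\lceil(k/\varepsilon)\log(r/\lambda)\rceil$ samples per step, all steps succeed with probability at least $1-\lambda$. The calculation in Appendix B.3, with $9\varepsilon$ for $8\varepsilon$, gives the constant 28.

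The matrices decomposed have size at most $kn$, and their number is bounded in terms of $K$, $r$ and $\lambda$. Returning the better of this pair and the pair from Appendix A preserves domination over Fed-MIAC.

### B.5 PROOF OF THEOREM 5.3

Let $\|A\|=1$ and $e=E_2(A)/2$. For a unit vector $c\in\mathbb C^K$, let $Y=\sum_mc_mA_m$ have singular values $s_1\ge s_2\ge\cdots$.

For complex unit vectors $x$ and $y$,
$$|x^*Yy|^2\le\sum_m|x^*A_my|^2\le2e,$$
because the real and imaginary parts of each vector lie in a real plane. Thus $s_1^2\le2e$.

We claim that $s_3^2\le e$. Suppose $s_3>0$. Two homogeneous quadratic equations on $\mathbb C^3$ have a common nonzero solution. So the span of the top three right singular vectors contains a unit vector $y$ with
$$y^\top y=0,\qquad(Yy)^\top(Yy)=0.$$
Put $x=Yy/\|Yy\|$. The pairs $(x,\bar x)$ and $(y,\bar y)$ are orthonormal bases of the complexifications of two real planes. Since the $A_m$ are real, these planes capture at least
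$$\sum_m\big(|x^*A_my|^2+|\bar x^*A_m\bar y|^2\big)\ge2|x^*Yy|^2\ge2s_3^2.$$
This proves the claim. It follows that $\sum_js_j^4\le e\sum_js_j^2+4e^2$.

Now let $c$ be uniform on the complex unit sphere. Then $\mathbb E\sum_js_j^2=1/K$, and
$$\mathbb E\,c_i\bar c_jc_k\bar c_l=\frac{\mathbf 1_{i=j,\,k=l}+\mathbf 1_{i=l,\,k=j}}{K(K+1)}.$$
Hence
$$\mathbb E\sum_js_j^4=\frac{\|\sum_mA_mA_m^\top\|_F^2+\|\sum_mA_m^\top A_m\|_F^2}{K(K+1)}\ge\frac\nu{K(K+1)},$$
because both matrices have trace one. With $\theta_0=\nu/(K+1)$, we obtain $\theta_0\le e+4Ke^2$. This implies $e\ge\theta:=\theta_0/(1+4K\theta_0)$. Lemma B.1 with $k=2$ and $\ell=r$ gives
$$\delta(K,r,p,q)\ge\frac{r\theta_0}{1+2K(r+2)\theta_0}.\qquad∎$$

## C UPPER BOUND ON RETENTION

We use the following consequence of Theorem 2.1 and Lemma 2.4 in the arXiv version of Bandeira et al. (2023). The lemma is Lehner's norm formula, which we apply after adding a large multiple of the identity.

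**Fact C.1.** *Let $X_0$ be a fixed symmetric matrix of size $N\ge2$. Let $\hat X$ be a symmetric matrix of the same size with centered, jointly Gaussian entries. Put $\sigma^2=\|\mathbb E\hat X^2\|_{\rm op}$, and let $v^2$ be the operator norm of the covariance matrix of the entries. For fixed $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$\lambda_{\max}(X_0+\hat X)\le\lambda_{\max}\big(Z^{-1}+X_0+\mathbb E[\hat XZ\hat X]\big)+C_0\big(\sqrt{v\sigma}\log^{3/4}N+vt\big),$$
*where $C_0$ is an absolute constant.*

For a $K$-tuple $B$ of $r\times r$ matrices, and any matrices $U,V$ with $r$ columns, define
$$\Phi_B(U,V)=\sqrt{\tfrac pr}\,\|U\|_F^2+\sqrt{\tfrac qr}\,\|V\|_F^2+\sqrt{qr}\sum_m\|UB_m\|_F^2+\sqrt{pr}\sum_m\|VB_m^\top\|_F^2.$$
If $\|B\|=1$ and $U,V$ have orthonormal columns, then
$$\Phi_B(U,V)=2\sqrt r\,(\sqrt p+\sqrt q).\tag{9}$$

**Lemma C.2.** *There is a tuple $A$ with $\|A\|^2\ge Kpq$ such that*
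$$2\sum_m\langle B_m,U^\top A_mV\rangle\le(1+\rho)\,\Phi_B(U,V)$$
*for all $B$ with $\|B\|=1$, all $U\in\mathbb R^{p\times r}$ and all $V\in\mathbb R^{q\times r}$.*

*Proof.* Give $A$ independent standard Gaussian entries. Fix $B$ with $\|B\|=1$, and set
$$Y=\sum_mB_m\otimes A_m,\qquad\hat X=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad Z=\sqrt{r/p}\,I_{rp}\oplus\sqrt{r/q}\,I_{rq}.$$
We have
$$\mathbb EYY^\top=q\sum_mB_mB_m^\top\otimes I_p,\qquad\mathbb EY^\top Y=p\sum_mB_m^\top B_m\otimes I_q.$$
Thus $\sigma^2\le n$. The covariance of the entries of $Y$ has norm at most $\|B\|^2$, so $v^2\le2$.

Let $X_B=\hat X-Z^{-1}-\mathbb E[\hat XZ\hat X]$. Its quadratic form at the stacked columns of $U$ and $V$ is
$$2\sum_m\langle B_m,U^\top A_mV\rangle-\Phi_B(U,V).$$
By Fact C.1, with probability at least $1-e^{-t^2}$,
$$\lambda_{\max}(X_B)\le C_1\big(n^{1/4}\log^{3/4}n+t\big).$$

The event $Kpq\le\|A\|^2\le4Kpq$ has probability at least an absolute constant $c_0>0$. On this event,
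$$\|X_B-X_{B'}\|_{\rm op}\le(\|A\|+2\sqrt{qr})\,\|B-B'\|\le3n\sqrt K\,\|B-B'\|.$$
The unit sphere of tuples $B$ has a net of radius $1/(3n\sqrt K)$ with at most $(9n\sqrt K)^{Kr^2}$ points. Take a union bound with $t^2=Kr^2\log(9n\sqrt K)+\log(2/c_0)$. Some $A$ in the event then satisfies
$$\sup_{\|B\|=1}\lambda_{\max}(X_B)\le C\Big(n^{1/4}\log^{3/4}n+r\sqrt{K\log(Kn)}\Big)=\rho\sqrt{p/r}.$$
Since $\sqrt{p/r}\,(\|U\|_F^2+\|V\|_F^2)\le\Phi_B(U,V)$, the lemma follows. ∎

Maximize over $B$ and over orthonormal $U,V$. By Eq. (9),
$$E_r(A)\le(1+\rho)^2\,r(\sqrt p+\sqrt q)^2.$$
Dividing by $\|A\|^2\ge Kpq$ proves the upper bound in Theorem 5.1. ∎

## D PROOF OF THE CONVERGENCE THEOREM

### D.1 ASSUMPTIONS

We use Assumptions C.1–C.4 of Anonymous (2027).

1. Each $F_i$ is $L$-smooth and bounded below by $F^\star$.
2. Stochastic gradients are conditionally unbiased, with variance at most $\sigma_l^2$.
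3. $\|\nabla F_i-\nabla F\|^2\le\sigma_g^2$ for every client.
4. Stochastic gradients have second moment at most $\mathcal G^2$.

### D.2 UPPER BOUND

Fix a round. Put $g=\nabla F(w^j)$ and $x_i=-\Delta_i/(\eta T)$. Both compressors apply an input-dependent orthogonal projection $\Pi_i$ that acts on each modality separately. Their weighted retention gives $\|\Pi_ix_i\|^2\ge\delta'\|x_i\|^2$, where $\delta'=\delta/\chi$. Hence
$$\begin{aligned}2\langle g,\Pi_ix_i\rangle&=\|\Pi_ig\|^2+\|\Pi_ix_i\|^2-\|\Pi_i(x_i-g)\|^2\\&\ge\delta'\|x_i\|^2-\|x_i-g\|^2\\&=\delta'\|g\|^2+2\delta'\langle g,x_i-g\rangle-(1-\delta')\|x_i-g\|^2.\end{aligned}$$

The vector $x_i-g$ is the sum of three terms.

- The heterogeneity $\nabla F_i(w^j)-g$ has norm at most $\sigma_g$ and $\pi$-average zero.
- The averaged noise has conditional mean zero and second moment at most $\sigma_l^2/T$.
- The local drift has root mean square at most $\beta:=L\eta T\mathcal G$.

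Put $\sigma^2=\sigma_g^2+\sigma_l^2/T$. Since $\mathbb E\|g\|^2\le\mathcal G^2$,
$$\mathbb E\|x_i-g\|^2\le(\sigma+\beta)^2,\qquad\sum_i\pi_i\,\mathbb E\langle g,x_i-g\rangle\ge-\mathcal G\beta.$$
Also $\mathbb E\|w^{j+1}-w^j\|^2\le\eta^2T^2\mathcal G^2$. Apply smoothness and sum over the rounds:
$$\frac1R\sum_{j<R}\mathbb E\|\nabla F(w^j)\|^2\le\Big(\frac1{\delta'}-1\Big)(\sigma+\beta)^2+\Big(2+\frac1{\delta'}\Big)\mathcal G\beta+\frac{2(F(w^0)-F^\star)}{\delta'\eta TR}.$$
Setting $\eta=1/\sqrt R$ proves part (i).

### D.3 STALLING EXAMPLES

Take equal weights. Suppose $g$ and $\xi\ne0$ are orthogonal, and the compressor maps $c(g\pm\xi)$ to $\pm c\xi$ for every real $c$. We claim that
$$\Gamma\ge\sigma_g^2\,\|g\|^2/\|\xi\|^2.\tag{10}$$

Rescale both so that $\|\xi\|=\sigma_g$. Choose a bounded smooth function $\psi$ with $\psi(x)=x$ on $[-1,1]$, with $|\psi'|\le1$, and with $\psi''$ bounded. Two equally weighted clients with
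$$F_\pm(w)=\psi(\langle g,w\rangle)\pm\psi(\langle\xi,w\rangle)$$
satisfy the assumptions. Starting at $w^0=0$, for small $\eta$, their updates are $-\eta T(g\pm\xi)$. The compressed updates cancel. The model therefore stays at zero, where $\nabla F=g$. This proves Eq. (10).

**Fed-MIAC.** Let $\xi$ have ones in $\Lambda$ of the $Mp$ diagonal positions of the updates. Let $g$ have the value $\lambda\in(0,1)$ in the remaining diagonal positions. Fed-MIAC maps $c(g\pm\xi)$ to $\pm c\xi$. Letting $\lambda\to1$ in Eq. (10) gives $\Gamma_{\rm MIAC}\ge(Mp/\Lambda-1)\sigma_g^2$. Part (i) gives the reverse inequality.

**Fed-JSC.** Let $p'=p/b-r$, $q'=q/b-r$ and $a=\sqrt{p'}+\sqrt{q'}$. Take $A$, $\rho$ and $\Phi_B$ from Lemma C.2 for dimensions $p'\times q'$. For $0<\lambda<1/(1+\rho)$, define tiles
$$g_m=0_r\oplus\lambda A_m,\qquad\xi_1=aI_r\oplus0,\qquad\xi_m=0\quad(m>1).$$

Split orthonormal frames $U,V$ into their first $r$ rows $U_1,V_1$ and their remaining rows $U_2,V_2$. For $\|B\|=1$, Young's inequality gives
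$$2a\,|\langle B_1,U_1^\top V_1\rangle|=2\sqrt{p'}\,|\langle U_1,V_1B_1^\top\rangle|+2\sqrt{q'}\,|\langle U_1B_1,V_1\rangle|\le\Phi_B(U_1,V_1).$$
The form $\Phi_B$ is additive over this splitting. By Lemma C.2 and Eq. (9),
$$2\sum_m\langle B_m,U^\top(g_m\pm\xi_m)V\rangle\le\Phi_B(U_1,V_1)+\lambda(1+\rho)\,\Phi_B(U_2,V_2)\le2a\sqrt r.$$
The last inequality is strict unless $U_2=0$ and $V_2=0$. The subspaces spanned by the first $r$ coordinates capture energy $a^2r$, so they are the unique optimal pair. Thus Fed-JSC maps $c(g\pm\xi)$ to $\pm c\xi$.

Let $\lambda\to1/(1+\rho)$ in Eq. (10). In the limit of Corollary 5.2,
$$\Gamma_b\ge\frac{\sigma_g^2\,Kp'q'}{(1+\rho)^2\,ra^2}=(1-o(1))\,\frac{\sigma_g^2\,Mp}{\Lambda(1+\sqrt\gamma)^2}.$$
This proves the upper bound on $\limsup\Gamma_{\rm MIAC}/\Gamma_b$. For the lower bound, part (i) and $\delta_b\ge\delta_{\rm MIAC}$ give
$$\frac{\Gamma_{\rm MIAC}}{\Gamma_b}\ge\frac{1/\delta_{\rm MIAC}-1}{1/\delta_b-1}\ge\frac{\delta_b}{\delta_{\rm MIAC}}.$$
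Corollary 5.2 completes the proof of part (ii). ∎
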